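# The Rank and Stability of the Best Connected Subgraph in a Random Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph for event detection can be judged by comparing its best connected subgraph with the best unconstrained subset, using random graphs as a baseline. We ask how far down the unconstrained ranking the best connected subgraph of a random graph lies, and how often it changes as edges are removed. Both quantities have bounds that depend only on the edge density $p$, whatever the score function and the number of nodes $N$. As $p\to0$, the largest possible probability that the rank exceeds $2^{(\ln(1/p)+z)/p}$ tends to $1-\exp(-e^{-z-1})$. This extends the Erdős–Rényi connectivity law from one node set to an arbitrary family of node sets. We also show that thinning the complete graph to density $p$ changes the best subgraph at most $6(1/p-1)$ times in expectation. A full sequence of random removals therefore needs $O(N)$ searches, improving the $O(N\log N)$ bound of Somanchi and Neill. The Poisson scan statistic attains the first bound in the limit and the second up to a constant factor.

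## 1 Introduction

Graph-based event detection looks for a connected group of nodes with unusually high counts, such as neighboring zip codes with excess disease cases. When the graph is unknown, Somanchi and Neill (2017) learn it from unlabeled examples. They favor graphs whose best connected subgraph scores nearly as well as the best unconstrained subset. Since dense graphs do this automatically, they compare each candidate with random graphs having the same number of edges.

Their baseline thus depends on the best connected subgraph of a *random* graph for *fixed* data. Suppose that we list all subsets in decreasing order of score. How far must we read before reaching a connected one? The top subsets may overlap in complicated ways, so many of them can be disconnected for the same reason.

In this paper, we find the exact worst-case limit law of this rank (§3). We then determine the worst-case order of the number of searches needed to compute the baseline (§4).

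### 1.1 Subset Scans and Random Edge Removal

A training example gives each node $i$ an observed count $x_i$ and an expected count $\mu_i$. The expectation-based Poisson statistic scores a set $S$ by
$$F(S)=C\ln(C/B)+B-C,\qquad C=\sum_{i\in S}x_i,\quad B=\sum_{i\in S}\mu_i,$$
when $C>B$, and by zero otherwise. The unconstrained maximum can be found by sorting (Neill, 2012). The connected maximum requires a much more expensive search, which Somanchi and Neill call BestSubgraph.

Their randomization test deletes the edges of the complete graph in random order. It calls BestSubgraph only when a deletion disconnects the current best subgraph. Such an edge belongs to every spanning tree of that subgraph, and this gives their bound of $O(N\log N)$ expected calls per example.

## 2 Problem Formulation

Let $F$ be any function on the nonempty subsets of $\{1,\dots,N\}$. We rank these subsets by decreasing score, breaking ties by a fixed rule. For a graph $G$, let $S(G)$ be the first set that induces a connected subgraph, and let $\rho(G)$ be its rank. Size and proximity constraints are covered by ranking the forbidden sets last. We assume that BestSubgraph is exact, so that it returns $S(G)$.

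Give each of the $M=\binom N2$ node pairs an independent uniform label in $[0,1]$. Let $G_p$ consist of the pairs with label at most $p$. Then $G_p$ is an Erdős–Rényi graph of density $p$, and lowering $p$ from 1 to 0 deletes the edges in uniformly random order. We wish to bound two quantities:

1. the rank $\rho(G_p)$;
2. the number $\Lambda(p)$ of changes in $S(G_t)$ as $t$ falls from 1 to $p$, which is the number of calls to BestSubgraph.

Every family of distinct nonempty sets forms the top of some ranking. The first problem therefore asks how many distinct sets are needed before one of them is likely to be connected.

We write
$$\ell=\ln(1/p),\qquad g(z)=1-\exp(-e^{-z-1}).$$
Asymptotic notation and "with high probability" (whp) refer to $p\to0$. They are uniform in $N$ and in the family or score.

## 3 Theoretical Development

We begin with an estimate for a single set $S$ of size $s$ in a random graph of density $r$. Let $U(S)$ be the set of nodes outside the largest component of the subgraph induced by $S$, with ties broken by a fixed rule. For an integer $1\le k\le s/4$,
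$$\Pr(|U(S)|\ge k)\le2\theta^k\quad\text{whenever}\quad\theta:=\frac{es}{k}e^{-rs/2}\le\frac12.\tag{1}$$

To see this, note that $|U(S)|\ge k$ gives a union of components with between $k$ and $s/2$ nodes. If the largest component has at least $s/2$ nodes, take $U(S)$. Otherwise collect components until they hold at least $s/4$ nodes, and take their union or its complement. The probability is therefore at most $\sum_{k\le j\le s/2}\binom sj e^{-rjs/2}\le\sum_{j\ge k}\theta^j$.

Our main result rests on three lemmas. Say that a graph *links* a partitioned set $S$ if the subgraph induced by $S$ becomes connected when each part is contracted to a point. The first lemma shows that a factor of about $1/p$ in the size of a family pays for linking one part.

**Lemma 1.** *Let $1\le k\le1/p$ be an integer and let $\kappa=\ell^3/(kp)$. Let $\mathcal F$ be a family of distinct sets, each having at most $s$ nodes and partitioned into at most $k$ parts. If*
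$$\ln|\mathcal F|\ge k\ln(e\ell^3/p)+s\ln(e^2\kappa),$$
*then whp $G_{p/10}$ links some member of $\mathcal F$.*

The second shows that a family of larger sets can fail only if many members lie within a small set of nodes.

**Lemma 2.** *Let $\ell^2\le k\le1/p$ be an integer. Suppose that the size $s$ of each member of $\mathcal F$ satisfies $4k\le s\le3\ell/p$ and $(es/k)e^{-ps/4}\le1/2$. Suppose also that every set of at most $7\ell/p$ nodes contains fewer than $e^{-7k\ell}|\mathcal F|$ members. Then whp some member is connected in $G_p$.*

The third treats families that do lie within a small set.

**Lemma 3.** *Fix $z$. Suppose that all members of $\mathcal F$ lie in one set of at most $7\ell/p$ nodes, that each has at least $\ell/(10p)$ nodes, and that $\log_2|\mathcal F|\ge(\ell+z-o(1))/p$. Then the probability that no member is connected in $G_p$ is at most $g(z)+o(1)$.*

The three lemmas are proved in the Appendix.

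**Theorem 1.** *Fix a real number $z$.*

*a) For every family of at least $\lfloor2^{(\ell+z)/p}\rfloor$ distinct nonempty sets, the probability that no member is connected in $G_p$ is at most $g(z)+o(1)$. Equivalently, for every score function,*
$$\Pr\left(\rho(G_p)>2^{(\ell+z)/p}\right)\le g(z)+o(1).$$

*b) For $N\ge2\ell/p$, there is a training example, not depending on $z$, for which the Poisson statistic makes this probability equal to $g(z)+o(1)$.*

*Proof.* For part a), a member with more than $3\ell/p$ nodes is connected whp, by (1) with $k=1$. If there is no such member, then at least a third of the members have sizes $s$ in one of the following ranges. We keep only those members.

*Sizes $s\le50/p$.* The graph $G_p$ contains the union of independent random graphs of densities $r=0.9p$ and $p/10$. Partition each member into its components in the first graph. Put $\lambda=rs$. By counting spanning trees, the expected number of components of size $j$ is at most
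$$\binom sj j^{j-2}r^{j-1}(1-r)^{j(s-j)}\le\frac{e^{rj^2}}{r}\,\frac{j^{j-2}}{j!}(\lambda e^{-\lambda})^j.$$
We sum over $j\le p^{-1/3}$, using $\lambda e^{-\lambda}\le1/e$ and the classical identity $\sum_{j\ge1}j^{j-2}e^{-j}/j!=1/2$. There are at most $50p^{-2/3}$ larger components. So the expected total is at most $(5/9+o(1))/p$.

One edge changes this count by at most one, so the Efron–Stein inequality bounds its variance by $rs^2=O(1/p)$. Each member therefore has at most $k=\lfloor0.6/p\rfloor$ components whp. By Markov's inequality, whp at least half of the members do. Lemma 1 requires a family of logarithmic size $(0.6+o(1))\ell/p$, and ours has at least $(\ln2-o(1))\ell/p$. Hence whp the second graph links a member.

*Sizes $50/p<s\le\ell/(10p)$.* The size conditions of Lemma 2 hold with $k=\lfloor0.01/p\rfloor$. A set of at most $7\ell/p$ nodes has at most $(70e)^{\ell/(10p)}\le e^{0.53\ell/p}$ subsets of these sizes. On the other hand, $e^{-7k\ell}|\mathcal F|\ge e^{0.6\ell/p}$. Lemma 2 gives a connected member whp.

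*Sizes $\ell/(10p)<s\le3\ell/p$.* Now $e^{-ps/4}\le p^{0.025}$, so the size conditions of Lemma 2 hold with $k=\lceil p^{-0.98}\rceil$. Either that lemma applies, or some set of at most $7\ell/p$ nodes contains at least $e^{-7k\ell}|\mathcal F|$ members. Since $k\ell=o(1/p)$, Lemma 3 applies to those members. This proves a).

For part b), take a set $T$ of $\lceil1/p\rceil$ nodes with observed count 2 and expected count 1. Give the $i$th remaining node observed count 0 and expected count $\varepsilon2^i$. For sufficiently small $\varepsilon$, the supersets of $T$ outrank all other sets, and their scores decrease strictly with total expected count.

Let $W$ consist of $T$ and the first $n=\lceil(\ell+z)/p\rceil$ remaining nodes. The top $2^n$ sets are exactly those between $T$ and $W$. All are disconnected if a node of $T$ has no neighbor in $W$. The number of such nodes has $j$th factorial moment
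$$|T|(|T|-1)\cdots(|T|-j+1)\,(1-p)^{j(|W|-j)+\binom j2}\longrightarrow e^{-j(z+1)}.$$
It is thus asymptotically Poisson with mean $e^{-z-1}$, and is positive with probability $g(z)+o(1)$. Together with a), this proves b). ∎

Theorem 1 can also be read as a threshold statement. If $n\to\infty$ and
$$p=\frac{\ln n-\ln\ln n+z}{n},$$
then any $2^n$ distinct node sets include a connected one with probability at least $\exp(-e^{-z-1})-o(1)$, and this is best possible.

A quite different family is extremal up to a constant in the exponent. Fix $T$ of size $\lfloor1/p\rfloor$ and consider the sets $T\cup\{v\}$. Whp $T$ spans at most $(1/2+o(1))/p$ edges, so it has $c\ge(1/2-o(1))/p$ components. A given $v$ meets them all with probability at most $p^ce^{|T|}$. Thus, for fixed $\delta>0$, some families of $e^{(1/2-\delta)\ell/p}$ such sets whp have no connected member. The example in b) is worse only because $\ln2>1/2$.

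## 4 Computational Complexity Analysis

The rank increases at every call, so $\Lambda(p)<\rho(G_p)$. In fact the worst-case expected number of calls is exponentially smaller than this suggests. Let $b(G)$ be the number of bridges of the subgraph induced by $S(G)$. These are exactly the edges whose deletion triggers a call.

**Theorem 2.**

*a) For every score function, every $N$ and every $0<p\le1$,*
$$\mathbb E\,b(G_p)\le6/p,\qquad\mathbb E\,\Lambda(p)\le6(1/p-1),\qquad\mathbb E\,\Lambda(0)<3.5N.$$

*b) There is an absolute constant $c>0$ such that, whenever $4/N\le p\le1$, some training example has $\mathbb E\,\Lambda(p)\ge c(1/p-1)$ under the Poisson statistic. In particular, the worst case of $\mathbb E\,\Lambda(0)$ is $\Theta(N)$.*

*Proof.* For part a), write $G=G_p$, $s=|S(G)|$, $b=b(G)$ and $w=w(G)=\min\{1,8/(ps)\}$. Deleting the bridges splits $S(G)$ into $b+1$ blocks. Call two of its nodes a *crossing pair* if they lie in different blocks. Each node is in at least $b$ crossing pairs, so there are at least $bs/2$ such pairs. Exactly $b$ of them are edges.

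Set $\psi(G,f)=w(G)$ if $f$ is a crossing pair that is not an edge, and $\psi(G,f)=0$ otherwise. Comparing the probabilities of graphs that differ in one edge gives
$$p\,\mathbb E\sum_{f\notin G}\psi(G,f)=(1-p)\,\mathbb E\sum_{f\in G}\psi(G-f,f).\tag{2}$$

There are two kinds of nonzero terms on the right. If $S(G-f)\ne S(G)$, then $f$ is one of the $b$ bridges, and the term is at most 1. Otherwise the term equals $w$, and $f$ lies in a two-edge cut of the subgraph induced by $S(G)$.

There are at most $2s$ edges of the second kind. Indeed, take a spanning tree and a maximal forest among the remaining edges. Any edge outside both has its ends joined by three edge-disjoint paths.

Thus (2) gives $p\,\mathbb E[w(bs/2-b)]\le(1-p)\mathbb Eb+2\mathbb E[ws]$. Since $w\le1$,
$$\frac p2\,\mathbb E[bws]\le\mathbb Eb+2\mathbb E[ws].$$
With $\beta=pb$ and $\zeta=pws=\min\{ps,8\}$, this reads $\mathbb E[(\beta-4)\zeta]\le2\mathbb E\beta$.

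Since $\min\{\beta,8\}\le\zeta\le8$, we always have
$$(\beta-4)\zeta\ge8\beta-36.$$
For $\beta\le4$ or $\beta\ge8$, the left side is at least $8\beta-32$. In between, it is at least $(\beta-4)\beta=8\beta-36+(\beta-6)^2$. Taking expectations gives $\mathbb E\beta\le6$, which is the first bound.

Conditioning on the label of each edge in turn gives
$$\mathbb E\,\Lambda(p)=\int_p^1\frac{\mathbb E\,b(G_t)}{t}\,dt,\tag{3}$$
and the second bound follows. Below density $p$ there is at most one call per remaining edge, so $\mathbb E\,\Lambda(0)\le6/p+Mp$. For $M\ge6$, the choice $p=\sqrt{6/M}$ bounds this by $\sqrt{12}\,N$. For $M<6$ the third bound is immediate.

For part b), give the nodes of a set $T$ observed count 2 and expected count 1. Give all other nodes observed count 0 and expected count $N$. Subsets of $T$ score in proportion to their size and all other sets score zero. Hence $S(G)$ is a largest component of the subgraph induced by $T$.

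Let $p_0$ be a small absolute constant. For $p\le p_0$, take $|T|=s=\lfloor4/p\rfloor$, and fix $v\in T$ and $t\in[p,2p]$. The largest component of $G_t$ on $T\setminus\{v\}$ has expected size at least $s/2$ (Erdős and Rényi, 1960). So with probability at least $t(1-t)^{s-2}s/2=\Omega(1)$, the node $v$ has exactly one edge into $T$ and that edge enters this component. The edge is then a bridge of the best subgraph. Each bridge is counted at most twice, so $\mathbb E\,b(G_t)=\Omega(1/p)$, and (3) gives the claim.

For $p>p_0$, take $|T|=2$. A call occurs with probability $1-p\ge p_0(1/p-1)$. ∎

For example, thinning a complete graph of any size to density $1/2$ costs at most six calls on average. With $J$ examples and $R$ random orders, the randomization test makes $O(JRN)$ calls in expectation, with no change to the algorithm. The theorem does not cover the greedy removal sequences, whose order depends on the data.

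## 5 Related Work

The closest earlier result to Theorem 2 is the bound of Somanchi and Neill (2017, §4.3), from which we take the observation that only bridges cause calls. They allow up to $N-1$ bridges at each step, whereas we show that the mean is at most $6/p$. Identity (2) is a form of backwards analysis, as in the sampling lemma of Gärtner and Welzl (2001). The two-forest argument is that of sparse connectivity certificates (Nagamochi and Ibaraki, 1992). Dahlmeier and Hershkowitz (2025) study changes to an optimal solution under random arc arrivals for one particular problem, arborescence forests. Our bound allows any objective on node sets.

Erdős and Rényi (1959) found the double-exponential law for the connectivity of a single set. We know of no earlier sharp result for arbitrary families. The existence of *some* rank bound independent of $N$ can be deduced from (1) and the sunflower lemma of Erdős and Rado (1960). Robust sunflowers (Rossman, 2014; Alweiss et al., 2021) and clique-sunflowers (Cavalar et al., 2022) also draw probabilistic conclusions from the size of a set family. They concern containment of sets and cliques rather than connectivity.

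General threshold theorems (Frankston et al., 2021; Park and Pham, 2024) locate thresholds up to a logarithmic factor, and so do not give a limit law. We use one in Lemma 1, where that loss is harmless. The tree count in that proof is Pitman's (1999) double counting argument. The choice of subfamily in Lemma 3 is modeled on the passage to a spread subfamily in sunflower proofs.

## 6 Conclusions and Future Work

For any score function, the best connected subgraph of $G_p$ lies, with probability as close to one as desired, among the top $2^{(\ln(1/p)+O(1))/p}$ unconstrained subsets. Random edge removal reaches it after $O(1/p)$ changes in expectation. The Poisson scan statistic already attains both bounds, so arbitrary scores are no worse than a standard one.

Theorem 1 is asymptotic, and our proof gives no useful error bound at moderate densities. We have also not determined the best constant in Theorem 2. Another open direction is to find the corresponding laws when the baseline graphs have prescribed degrees.

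## Appendix A: Proofs of Lemmas 1, 2 and 3

We use the following form of Theorem 1.1 of Frankston et al. (2021).

**Spread theorem.** *There is an absolute constant $K$ with the following property. Let $\Gamma$ be a random subset of a finite set, with $|\Gamma|\le m$ always, where $m\ge2$. Suppose that $\Pr(A\subseteq\Gamma)\le q^{|A|}$ for every $A$. Then a set that includes each element independently with probability $\min\{1,Kq\ln m\}$ contains a possible value of $\Gamma$ with probability at least $1/2$.*

### Proof of Lemma 1

We may assume that every member has at least two parts. We construct a random edge set $\Gamma$ that links a member, and then apply the spread theorem.

*Slots.* Choose $S$ uniformly from $\mathcal F$ and reveal it in node order. Let
$$\pi_v=\Pr\bigl(v\in S\mid S\cap\{1,\dots,v-1\}\bigr).$$
The chain rule gives
$$\ln|\mathcal F|=\sum_{v\in S}\ln\frac1{\pi_v}+\sum_{v\notin S}\ln\frac1{1-\pi_v}.$$
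Since $(1-\pi)\ln\frac1{1-\pi}\le\pi$, the second sum has mean at most $\mathbb E|S|\le s$. Call $S$ *good* if that sum is at most $2s$. This has probability at least $1/2$.

Let $j_v$ be the largest integer $j\ge0$ with $(j\kappa)^j\le1/\pi_v$. Here $0^0=1$, and we set $j_v=0$ if $\pi_v=0$. Give each $v\in S$ exactly $j_v$ *slots*, and let $Q$ be the total number of slots. For good $S$,
$$\ln|\mathcal F|-2s<\sum_{v\in S}(j_v+1)\ln\bigl((j_v+1)\kappa\bigr)\le Q\ln\bigl(e(Q+1)\kappa\bigr)+s\ln\kappa,$$
where we used $\ln(j+1)\le j$. As $k\kappa=\ell^3/p$, the hypothesis forces $Q\ge k$.

*Wirings.* Let a good $S$ have $c\le k$ parts. A *partial wiring* assigns distinct slots to some of the parts, one each, so that the arrows from a part to the part containing its slot form no cycle or loop. A *wiring* is a partial wiring with $c-1$ assignments. Its arrows form a tree on the parts.

After $i$ assignments there are $c-i$ trees, each with one unassigned part. To add an assignment, we choose one of the $Q-i$ unused slots, and then the unassigned part of one of the other $c-i-1$ trees. Dividing by the number of orders, a partial wiring with $d$ assignments extends to exactly $\prod_{i=d}^{c-2}(Q-i)$ wirings. A uniformly random wiring therefore contains it with probability
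$$\frac1{Q(Q-1)\cdots(Q-d+1)}\le(e/Q)^d\le(e/k)^d.\tag{4}$$

Condition on $S$ being good and choose a uniformly random wiring. Form $\Gamma$ by joining the first node of each assigned part to the node that owns its slot. Then $\Gamma$ links $S$, and $|\Gamma|\le1/p$.

*Spread.* Fix a set $A$ of $d\ge1$ node pairs. There are $2^d$ ways to specify which end of each pair owns the slot. Fix one, and let $d_v$ count the pairs whose slot end is $v$. By (4), given a good $S$, the probability that $A\subseteq\Gamma$ in this way is at most
$$(e/k)^d\prod_{v:\,d_v>0}\mathbf 1\{v\in S,\ j_v\ge d_v\}\,j_v^{d_v}.$$
For uniform $S$, the number $j_v$ is determined by the nodes before $v$. Given those nodes, the factor for $v$ has mean
$$\pi_v\,j_v^{d_v}\,\mathbf 1\{j_v\ge d_v\}\le\kappa^{-d_v}.$$
Conditioning successively, the product has mean at most $\kappa^{-d}$. Restricting to good $S$ costs a factor of at most 2. Hence
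$$\Pr(A\subseteq\Gamma)\le2\left(\frac{2e}{k\kappa}\right)^d\le\left(\frac{4ep}{\ell^3}\right)^d.$$

By the spread theorem, a random graph of density $O(p/\ell^2)$ links a member with probability at least $1/2$. The graph $G_{p/10}$ contains the union of $\lfloor\ell\rfloor$ independent such graphs, so it does so whp. ∎

### Proof of Lemma 2

The graph $G_p$ contains the union of independent graphs $G'$ and $G''$ of density $p/2$. Define $U(S)$ using $G'$. By (1) and Markov's inequality, whp at least half of the members have $|U(S)|<k$. Fix such a $G'$ and discard the other members.

Suppose first that $U(S)$ takes at least $e^{4k\ell}$ values. For each value, choose a member $S$ attaining it, and add to $U(S)$ one node of $S\setminus U(S)$. This produces at least $e^{4k\ell}/k\ge e^{3k\ell}$ distinct sets of size at most $k$. Lemma 1, with singleton parts and $s=k$, shows that whp one of them is connected in $G''$. The corresponding member is connected in $G'\cup G''$.

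Otherwise at least $\frac12e^{-4k\ell}|\mathcal F|$ members share one value $U$. It suffices to find one of them in which each node of $U$ has a $G''$-neighbor in $S\setminus U$. We serve the nodes of $U$ in batches, revealing their $G''$-edges to the complement of $U$ only when they are served.

For $v\notin U$, let $m_v$ be the fraction of the current members that contain $v$. Let $n_j$ count the nodes with $m_v\ge p^{2j}$. Suppose that
$$n_j\ge2\ell(2/p)^j\quad\text{for some }j\ge1.\tag{5}$$
Take the next $j$ unserved nodes, or all of them if fewer remain. Except with probability $e^{-2\ell}=p^2$, one of the $n_j$ nodes is adjacent to the whole batch. Keep only the members containing that node. This retains a fraction at least $p^{2j}$.

There are fewer than $k$ batches, so whp none fails. While unserved nodes remain, the current family has at least $\frac12e^{-6k\ell}|\mathcal F|$ members. It remains to show that (5) holds at each such stage.

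Suppose that it does not. Then the set $W_0=\{v\notin U:m_v\ge p^2\}$ has fewer than $4\ell/p$ nodes. Let $S$ be a uniformly random current member. For $j\ge2$, the indicator of a node with $p^{2j}\le m_v<p^{2j-2}$ has entropy at most $2j\ell p^{2j-2}$. By subadditivity, $S\setminus W_0$ has entropy at most
$$\sum_{j\ge2}2\ell(2/p)^j\cdot2j\ell p^{2j-2}=O(\ell^2).$$
Some value $W_1$ of $S\setminus W_0$ therefore has probability at least $e^{-O(\ell^2)}$. The set $W_0\cup W_1$ has at most $7\ell/p$ nodes. Since $k\ge\ell^2$, it contains at least $e^{-7k\ell}|\mathcal F|$ members, contrary to the hypothesis. ∎

### Proof of Lemma 3

*A stable subfamily.* Call a node *free* in a family if it belongs to some members but not all. Put $\eta=p^{0.001}$, and choose a nonempty $\mathcal H\subseteq\mathcal F$ maximizing
$$\ln|\mathcal H|-\eta\cdot(\text{number of free nodes of }\mathcal H).$$
Let $T$ be the intersection of its members, $P$ its set of free nodes, and $W=T\cup P$. Comparison with $\mathcal F$ gives $\ln|\mathcal H|\ge\ln|\mathcal F|-7\eta\ell/p$. Hence
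$$|P|\ge\log_2|\mathcal H|\ge(\ell+z-o(1))/p.\tag{6}$$

Call $v\in P$ *stuck* in a nonempty $\mathcal H'\subseteq\mathcal H$ if the fraction of members containing it is below $p^2$ or above $1-p^2$. Delete every member that is in the minority at some stuck node. This removes a fraction at most $|P|p^2\le1/2$ and leaves no stuck node free. By the choice of $\mathcal H$,
$$\text{the number of nodes stuck in }\mathcal H'\text{ is at most }\eta^{-1}\ln\bigl(2|\mathcal H|/|\mathcal H'|\bigr).\tag{7}$$

From now on, all graphs are restricted to $W$, and $G=G_p$. Let $\mathcal I$ be the event that no node of $T$ is isolated in $G$. With $\tau=p|T|$, inequality (6) gives
$$|T|(1-p)^{|W|-1}\le\tau e^{-\tau}e^{-z+o(1)}\le e^{-z-1+o(1)}.$$
Increasing events are positively correlated (Harris, 1960), so
$$\Pr(\mathcal I)\ge\left(1-(1-p)^{|W|-1}\right)^{|T|}\ge1-g(z)-o(1).$$
We show that, outside an event of probability $o(1)$, some member is connected whenever $\mathcal I$ holds.

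*Nodes of low degree.* Write $G=G'\cup G''$, with $G'$ and $G''$ independent and $G'$ of density $p/10$. The density of $G''$ lies in $[0.9p,p]$. Put $D=2000$. Whp the following hold:

- (i) Every $G$-degree is at most $\ell^2$.
- (ii) At most $p^{-0.2}$ nodes have $G''$-degree at most $D$.
- (iii) No two nodes of $G''$-degree at most $D$ are within distance two in $G$.

Property (i) follows from a binomial tail bound, since the mean degree is at most $7\ell$. By (6), a node has $G''$-degree at most $D$ with probability at most $p^{0.9-o(1)}$, even if two of its potential edges are ignored. The expected number of nodes in (ii) is thus at most $p^{-0.1-o(1)}$. Summing over paths with one or two edges, the expected number of pairs violating (iii) is at most $O(|W|\ell^2)\,p^{1.8-o(1)}=o(1)$.

Call a node *low* if its $G''$-degree is below $D$. Let $X$ be the set of low nodes in $P$. Let $Y$ be the set of other nodes in $P$ that have a low $G$-neighbor. Define
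$$\mathcal H_1=\{S\in\mathcal H:S\cap X=\emptyset,\ Y\subseteq S\}.$$
By (i) and (ii), whp $|X|+|Y|\le t:=p^{-0.3}$.

The law of $(G',G'')$ is invariant under permutations of $P$. Given their sizes, $X$ and $Y$ are therefore uniformly random disjoint subsets of $P$. Reveal their elements one at a time, imposing each exclusion or inclusion in turn. Until a stuck node is drawn, each step retains a fraction at least $p^2$ of the members. By (7), the probability of ever drawing a stuck node is at most
$$\frac{t\,\eta^{-1}(2t\ell+1)}{|P|-t}=o(1).$$
Thus whp $|\mathcal H_1|\ge p^{2t}|\mathcal H|$.

Suppose that $\mathcal I$ and (iii) hold. Every low node of a member $S\in\mathcal H_1$ lies in $T$, so it has a neighbor. That neighbor is not low and lies in $T\cup Y\subseteq S$. It therefore suffices to find $S\in\mathcal H_1$ whose nodes that are not low all lie in one component.

*The remaining nodes.* Define $U(S)$ using $G'$, and put $k=\lceil p^{-0.996}\rceil$. In (1) we have $\theta\le7e\ell p^{0.001}\le1/2$. So the expected number of members of $\mathcal H$ with $|U(S)|\ge k$ is at most $2^{1-k}|\mathcal H|=o(p^{2t}|\mathcal H|)$. Whp at least half of $\mathcal H_1$ therefore has $|U(S)|<k$.

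Keep the members attaining the most frequent such value $U$, breaking ties by a fixed rule. There are at most $|W|^k$ possible values, so at least $e^{-O(k\ell)}|\mathcal H|$ members remain.

Now process, in node order, the nodes $u\in U$ that are not low. Let $Z_u$ consist of $U$ and the nodes stuck in the current family. Choose the first $G''$-neighbor of $u$ outside $Z_u$, and keep only the members containing it. Each step retains a fraction at least $p^2$. By (7), at every step
$$|Z_u|\le k+O(k\ell/\eta)\le p^{-0.998}.\tag{8}$$
If every step succeeds, take any surviving member $S$. The set $S\setminus U$ is connected in $G'$, and each node of $U$ that is not low has a neighbor in it. This is what we need.

*Probability of failure.* The step at $u$ fails only if $u$ has at least $D$ neighbors in $Z_u$ in the graph $G''$. The set $Z_u$ can depend on the edges at $u$, but only in a limited way.

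Fix $u$. Condition on $G'$ and on the $G''$-status of every pair not containing $u$. Let $L$ be the set of other nodes with fewer than $D$ neighbors in $G''-u$, and let $I$ be the set of $G''$-neighbors of $u$ in $L$. Under (iii), $|I|\le1$.

If $u$ is not low, then the conditioned data and $I$ determine the low nodes and all edges at them. They thus determine $X$, $Y$, $\mathcal H_1$ and $U$. If $u\in U$, the earlier steps use only edges from other nodes of $U$ to $W\setminus U$, and none of these contains $u$. So the same data determine $Z_u$.

Consequently, on the high-probability events above, if $u$ is processed then $Z_u$ belongs to a list of at most $|W|+1$ sets satisfying (8). The list is independent of the $G''$-edges at $u$. The probability that $u$ has $D$ neighbors in a given set on the list is at most $(p\cdot p^{-0.998})^D=p^4$. Summing over the list and over $u$ gives $|W|(|W|+1)p^4=o(1)$. ∎
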